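\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}}

\title{A short proof of the convergence rates for sparse precision
estimators for matrix-variate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observations are matrices, dependence among rows and among columns is
often estimated by minimizing a lasso-penalized Gaussian likelihood. Sun and
Khare stated that this criterion has a local minimizer whose two precision
factors each converge at their own Frobenius norm rate. We show that this
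statement is false if the scale of the factors is left free. Once one
determinant is fixed, we prove both rates under exactly the original
assumptions. The proof is short, and the only result it quotes is the
Hanson--Wright inequality. A few more lines recover the joint rate that Sun and
Khare obtain in a revision of their paper.
\end{abstract}

\section{Introduction}

Measurements indexed by two factors, such as genes and tissues or electrodes
and time points, are naturally stored as matrices. The matrix normal model
describes such data with one covariance matrix for each factor. The observations
$Y_1,\dots,Y_n$ are independent $p\times q$ matrices with
$\operatorname{vec}(Y_i)\sim N(0,\Psi\otimes\Sigma)$. The precision matrices
$\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}$ are determined only up to the
rescaling $(\Omega,\Gamma)\mapsto(t\Omega,\Gamma/t)$, $t>0$.

To obtain sparse estimates, Leng and Tang \cite{LT} and Yin and Li \cite{YL}
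penalize the likelihood. With lasso penalties, the criterion of the sparse matrix
graphical model (SMGM) is
\begin{equation}\label{g}
g(\Omega,\Gamma)=\frac1{npq}\sum_{i=1}^n\tr(\Omega Y_i\Gamma Y_i^\top)
-\frac{\log\det\Omega}{p}-\frac{\log\det\Gamma}{q}
+\lambda_1|\Omega|_\off+\lambda_2|\Gamma|_\off ,
\end{equation}
where $|A|_\off=\sum_{a\ne b}|A_{ab}|$. Estimators produced by finitely many
alternating steps are analyzed in \cite{THZ,Lyu}, and \cite{Zhou} estimates the
two factors separately. Our subject is local minimizers of $g$ itself.

Sun and Khare \cite{SK} found errors in the proofs of \cite{LT,YL}. Their main
result, \cite[Theorem 2.1]{SK}, states that under Assumptions 1--5 below, $g$ has
a local minimizer satisfying
\begin{equation}\label{rates}
\frac{\|\hat\Omega-\Omega_0\|_F^2}{p}
=O_{P_0}\Big\{\Big(1+\frac{s_1}p\Big)\frac{\log p}{nq}\Big\},\qquad
\frac{\|\hat\Gamma-\Gamma_0\|_F^2}{q}
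=O_{P_0}\Big\{\Big(1+\frac{s_2}q\Big)\frac{\log q}{np}\Big\}.
\end{equation}
Here $s_1$ and $s_2$ count the nonzero off-diagonal entries of the true matrices
$\Omega_0$ and $\Gamma_0$. In a later revision \cite{SKrev}, they fix
$\det\Gamma$, modify the assumptions, and replace \eqref{rates} by a bound on the
sum of the two errors. That bound assigns the slower rate to both factors.

The original statement cannot be proved as written, because it is false
(Proposition~\ref{counter}). It remains false if the local minimizer may be
rescaled afterwards. We therefore make one change, the one also made in
\cite{SKrev}: we minimize with $\det\Gamma$ fixed. The \textbf{main
contribution} of this paper is a short proof of both rates in \eqref{rates} for
this problem, under the unchanged assumptions of \cite{SK}. As an
\textbf{additional contribution}, we give a condition under which the constraint
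can be dropped.

The proof treats $g$ as the sum of two ordinary graphical lasso criteria and one
interaction term. We minimize over a neighborhood that is small in the entrywise
$\ell_1$ norm as well as the Frobenius norm. On this neighborhood the interaction
is negligible compared with \emph{both} rates in \eqref{rates}. Each factor can
then be handled as if the other were known.

Several ingredients come from earlier work. The use of the determinant constraint
to make the mixed trace term of higher order, and the passage to a local
minimizer by compactness, appear in \cite{SKrev}, which is the closest work. The
underlying orthogonality is studied in \cite{MH}. The bound for a single factor
is the argument of Rothman et al.\ \cite{RBLZ}. Restricting a nonconvex problem
to an $\ell_1$ ball is a familiar device \cite{LW}. Our rounding step is an
integer version of a standard convex hull bound for approximately sparse vectors
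\cite{PV}.

Section~\ref{main} contains the theorem and its complete proof.
Section~\ref{errors} gives the counterexample and compares the proof with the
earlier ones. Section~\ref{free} returns to the unconstrained criterion.

\section{High-dimensional convergence rates for the normalized SMGM estimator}
\label{main}

Under the true law $P_0$, the data follow the model above with covariance
matrices $\Sigma_0=\Omega_0^{-1}$ and $\Psi_0=\Gamma_0^{-1}$. These matrices, the
dimensions $p,q\ge2$ and the tuning parameters $\lambda_1,\lambda_2>0$ may depend
on $n$. Let $S_1$ and $S_2$ be the supports of $\Omega_0$ and $\Gamma_0$, of sizes
$p+s_1$ and $q+s_2$. We write $\|A\|$ for the spectral norm, $E_{ab}$ for a matrix
unit, $|A|_1=\sum_{a,b}|A_{ab}|$, and $|A|_S=\sum_{(a,b)\in S}|A_{ab}|$. Put
\[
\eps_1^2=\frac{(p+s_1)\log p}{npq},\quad
\eps_2^2=\frac{(q+s_2)\log q}{npq},\quad
\mu_1=\frac1p\sqrt{\frac{\log p}{nq}},\quad
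\mu_2=\frac1q\sqrt{\frac{\log q}{np}} .
\]
Thus $\eps_1^2,\eps_2^2$ are the rates in \eqref{rates}, and $\mu_1,\mu_2$ are the
noise levels that the penalties must exceed. In this notation the assumptions of
\cite{SK} read as follows.

\head{Assumption 1.} $p\eps_1^2\to0$ and $q\eps_2^2\to0$.

\smallskip\noindent
Applied to the larger dimension, this gives $\log\max(p,q)=o(n)$.

\head{Assumption 2.} For a fixed $\tau\in(0,1)$, all eigenvalues of $\Sigma_0$ and
$\Psi_0$ lie in $(\tau,1/\tau)$.

\smallskip\noindent
The same then holds for $\Omega_0$ and $\Gamma_0$.

\head{Assumption 3.} $\lambda_1=O\big(\mu_1\sqrt{1+p/(s_1+1)}\big)$ and
$\lambda_2=O\big(\mu_2\sqrt{1+q/(s_2+1)}\big)$.

\smallskip\noindent
Since $\eps_1=\mu_1\sqrt{p(p+s_1)}$, and similarly for $\eps_2$, there is a
constant $B$ with
\begin{equation}\label{B}
\lambda_1\sqrt{p(s_1+1)}\le B\eps_1,\qquad \lambda_2\sqrt{q(s_2+1)}\le B\eps_2 .
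\end{equation}

\head{Assumption 4.} $\mu_1/\lambda_1\to0$ and $\mu_2/\lambda_2\to0$.

\smallskip\noindent
Together with Assumption 3, this forces $p/(s_1+1)\to\infty$ and
$q/(s_2+1)\to\infty$. Hence
\begin{equation}\label{sparse}
p,q\to\infty,\quad s_1=o(p),\quad s_2=o(q),\quad
\eps_1^2\sim\frac{\log p}{nq},\quad \eps_2^2\sim\frac{\log q}{np}.
\end{equation}

\head{Assumption 5.} Either $r_n\log(pq)/n\to0$ or $r_n'\log(pq)/n\to0$, where
\[
r_n=\max\Big\{1,\frac{s_2}q,\frac{s_1q}p,\frac{q\eps_2^2}{p^2\lambda_1^2},
\frac{\eps_1^2}{q^2\lambda_2^2}\Big\},\qquad
r_n'=\max\Big\{1,\frac{s_1}p,\frac{s_2p}q,\frac{\eps_2^2}{p^2\lambda_1^2},
\frac{p\eps_1^2}{q^2\lambda_2^2}\Big\}.
\]
We use this assumption only through the consequence
\begin{equation}\label{cross}
\eps_1^2=o(\eps_2)\qquad\text{and}\qquad\eps_2^2=o(\eps_1).
\end{equation}
Indeed, both $r_n$ and $r_n'$ are at least $\eps_1^2/(q\lambda_2)^2$, which is at
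least $\eps_1^2/(B^2q\eps_2^2)$ by \eqref{B}. Multiplying by
$(\log p)/n\sim q\eps_1^2$ shows that $\eps_1^4/\eps_2^2\to0$. The second relation
is symmetric.

\medskip
We minimize $g$ over
\[
\cM=\{(\Omega,\Gamma):\ \Omega\succ0,\ \Gamma\succ0,\ \det\Gamma=\det\Gamma_0\}.
\]
Every distribution in the model has exactly one representative in $\cM$. Under
the convention $\det\Gamma_0=1$, the constraint involves no unknown quantity.
Adopting this convention costs nothing: it rescales the true pair by a factor in
$(\tau,1/\tau)$, and so preserves Assumptions 1--5 with $\tau^2$ in place of
$\tau$.

\begin{theorem}[Frobenius norm rates for each factor]\label{thm}
Under Assumptions 1--5 there is a constant $M$ such that, with
$P_0$-probability tending to one, the restriction of $g$ to $\cM$ has a local
minimizer $(\hat\Omega,\hat\Gamma)$ with
\[
\|\hat\Omega-\Omega_0\|_F^2/p\le M\eps_1^2
\qquad\text{and}\qquad
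\|\hat\Gamma-\Gamma_0\|_F^2/q\le M\eps_2^2 .
\]
In particular \eqref{rates} holds. Assumption 5 may be replaced by \eqref{cross}.
\end{theorem}

\begin{proof}
\textit{Step 1: Concentration.}
For $U\in\mathbb R^{p\times p}$ and $V\in\mathbb R^{q\times q}$, define the
centered bilinear form
\[
Z(U,V)=\frac1{npq}\sum_{i=1}^n\tr(UY_iVY_i^\top)
-\frac{\tr(\Sigma_0U)}p\,\frac{\tr(\Psi_0V)}q .
\]
The Hanson--Wright inequality \cite[Theorem 1.1]{RV} provides an absolute
constant $c$ such that, for a standard Gaussian vector $z$, a square matrix $G$
and $u>0$,
\[
P\big\{|z^\top Gz-\tr G|>c(\sqrt u\,\|G\|_F+u\|G\|)\big\}\le2e^{-u}.
\]
With $\Xi=\Psi_0\otimes\Sigma_0$, we have $Z(U,V)=z^\top Gz-\tr G$, where $z$
stacks the vectors $\Xi^{-1/2}\operatorname{vec}(Y_i)$ and $G$ is block diagonal
with $n$ blocks $(npq)^{-1}\Xi^{1/2}(V^\top\otimes U)\Xi^{1/2}$. So, with
$K_0=2c/\tau^2$,
\begin{equation}\label{tail}
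P_0\Big\{|Z(U,V)|>\frac{K_0}{pq}\sqrt{\frac un}\,\|U\|_F\|V\|_F\Big\}\le2e^{-u}
\qquad(0<u\le n).
\end{equation}
Apply this to the $p^2$ pairs $(E_{ab},\Gamma_0)$ with $u=3\log p$, and to the
$q^2$ pairs $(\Omega_0,E_{ab})$ with $u=3\log q$. By linearity there are
constants $K_1,K_2$ such that, with probability tending to one,
\begin{equation}\label{lin}
|Z(U,\Gamma_0)|\le K_1\mu_1|U|_1,\qquad |Z(\Omega_0,V)|\le K_2\mu_2|V|_1
\qquad\text{for all }U,V.
\end{equation}

For $p\ge q$ we claim that there is also a constant $K_3$ such that, with
probability tending to one,
\begin{equation}\label{bil}
|Z(U,V)|\le\frac{K_3|U|_1}{pq\sqrt n}
\Big(\sqrt{\log p}\,\|V\|_F+\sqrt{\log q}\,|V|_1\Big)
\qquad\text{for all }U,V.
\end{equation}
Let $k=\lfloor\log p/\log q\rfloor$, and let $\cV$ be the set of integer
$q\times q$ matrices with $\|V\|_F^2\le k$. Each of them is a sum of $k$ elements
of $\{0,\pm E_{ab}\}$, so $\#\cV\le(2q^2+1)^k\le p^4$. By \eqref{tail} with
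$u=7\log p$, outside an event of probability at most $2/p$,
\[
|Z(E_{ab},V)|\le\frac{K_0}{pq}\sqrt{\frac{7k\log p}{n}}
\qquad\text{for all }a,b\le p\text{ and }V\in\cV .
\]
Twice this bound then holds for every real $V$ with $\|V\|_F\le\sqrt k$ and
$|V|_1\le k$. To see this, round the entries of $V$ toward zero. The result lies
in $\cV$. The remainder lies in the polytope
$\{W:\max|W_{ab}|\le1,\ |W|_1\le k\}$, whose vertices have entries in
$\{0,\pm1\}$ and so belong to $\cV$. Bilinearity and $(\log p)/k\le2\log q$ now
give \eqref{bil}. For $q>p$, we use \eqref{bil} with the roles of the two factors
exchanged.

From here on we work on the event where \eqref{lin} and \eqref{bil} hold, and we
take $n$ large.

\head{Step 2: One factor at a time.}
Write $\Delta_1=\Omega-\Omega_0$ and $\Delta_2=\Gamma-\Gamma_0$, and put
\[
x_1=\frac{\|\Delta_1\|_F}{\sqrt p},\qquad x_2=\frac{\|\Delta_2\|_F}{\sqrt q},
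\qquad h_j=x_j^2+\lambda_j|\Delta_j|_{S_j^c}\quad(j=1,2).
\]
Let $K=\max(K_1,K_2)$, $C=16(K+B)^2/\tau^4$ and $M=C+1$. Our neighborhood is the
compact set of symmetric pairs
\[
\cK=\{(\Omega,\Gamma):\ h_1\le M\eps_1^2,\ h_2\le M\eps_2^2,\
\det\Gamma=\det\Gamma_0\}.
\]
By Assumption 1, $\|\Delta_j\|_F\le\tau/2$ on $\cK$, so $\cK\subset\cM$. All
bounds below are uniform on $\cK$. Since the first term of \eqref{g} is bilinear,
\begin{equation}\label{split}
g(\Omega,\Gamma)-g(\Omega_0,\Gamma_0)=F_1(\Omega)+F_2(\Gamma)+R,\qquad
R=\frac1{npq}\sum_{i=1}^n\tr(\Delta_1Y_i\Delta_2Y_i^\top),
\end{equation}
where $F_1(\Omega)=g(\Omega,\Gamma_0)-g(\Omega_0,\Gamma_0)$ and
$F_2(\Gamma)=g(\Omega_0,\Gamma)-g(\Omega_0,\Gamma_0)$. Explicitly,
\[
F_1=D_1+Z(\Delta_1,\Gamma_0)+\lambda_1(|\Omega|_\off-|\Omega_0|_\off),\qquad
D_1=\frac1p\Big\{\tr(\Sigma_0\Delta_1)-\log\frac{\det\Omega}{\det\Omega_0}\Big\},
\]
and likewise for $F_2$ and $D_2$. The number $D_1$ is the average of
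$\nu-\log(1+\nu)$ over the eigenvalues $\nu$ of
$\Sigma_0^{1/2}\Delta_1\Sigma_0^{1/2}$. These lie in $[-\frac12,\frac12]$, where
$\nu^2/4\le\nu-\log(1+\nu)\le\nu^2$. The same applies to $D_2$, so
\begin{equation}\label{D}
\tau^2x_j^2/4\le D_j\le x_j^2/\tau^2 .
\end{equation}
By Assumption 4, $K_1\mu_1\le\lambda_1/2$. Hence \eqref{lin}, \eqref{B} and the
Cauchy--Schwarz inequality on $S_1$ give
\[
|Z(\Delta_1,\Gamma_0)|\le K\eps_1x_1+\tfrac12\lambda_1|\Delta_1|_{S_1^c},\qquad
\lambda_1(|\Omega|_\off-|\Omega_0|_\off)\ge\lambda_1|\Delta_1|_{S_1^c}-B\eps_1x_1 .
\]
The second factor is treated identically. Therefore, for $j=1,2$,
\begin{equation}\label{F}
F_j\ge\frac{\tau^2}4x_j^2-(K+B)\eps_jx_j+\frac12\lambda_j|\Delta_j|_{S_j^c}
\ge\frac{\tau^2}8\,(h_j-C\eps_j^2).
\end{equation}

\head{Step 3: The interaction is negligible.}
We show that
\begin{equation}\label{R}
\sup_{\cK}|R|=o\big(\min(\eps_1^2,\eps_2^2)\big).
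\end{equation}
The determinant constraint says that $\tr(\Psi_0\Delta_2)/q=D_2$. Thus
\[
R=\frac{\tr(\Sigma_0\Delta_1)}p\,D_2+Z(\Delta_1,\Delta_2).
\]
By \eqref{D}, the first term is $O(x_1x_2^2)=O(\eps_1\eps_2^2)$, which is small
enough by \eqref{cross}. For the second term, splitting along $S_1$ gives
\begin{equation}\label{l1}
\frac{|\Delta_1|_1}p\le\sqrt{1+\frac{s_1}p}\;x_1+\frac{h_1}{p\lambda_1}.
\end{equation}
This is $O(\eps_1)$, because $s_1=o(p)$ and $p\lambda_1\ge p\mu_1\sim\eps_1$.
Similarly $|\Delta_2|_1/q=O(\eps_2)$. If $p\ge q$, then $\eps_2=O(\eps_1)$ by
\eqref{sparse}, and \eqref{bil} yields
\[
Z(\Delta_1,\Delta_2)
=O(\eps_1\eps_2)\Big(\sqrt{\frac{\log p}{nq}}+\sqrt{\frac{\log q}n}\Big)
=O\big(\eps_1^2\eps_2+\sqrt p\,\eps_1\eps_2^2\big)=o(\eps_2^2),
\]
by \eqref{cross} and Assumption 1. The case $q>p$ is symmetric. This proves
\eqref{R}.

\head{Step 4: Conclusion.}
Let $(\hat\Omega,\hat\Gamma)$ minimize the continuous function $g$ over $\cK$.
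The pairs $(\Omega_0,\hat\Gamma)$ and $(\hat\Omega,\Gamma_0)$ also lie in $\cK$.
Comparing with each of them in \eqref{split} gives $F_1+R\le0$ and $F_2+R\le0$ at
the minimizer. By \eqref{F} and \eqref{R},
\[
h_j\le(C+o(1))\eps_j^2<M\eps_j^2\qquad(j=1,2).
\]
So $(\hat\Omega,\hat\Gamma)$ lies in the interior of $\cK$ relative to $\cM$, and
is a local minimizer on $\cM$. Since $x_j^2\le h_j$, it satisfies both bounds.
\end{proof}

Assumption 5 is often superfluous. For $p\ge q$, the second relation in
\eqref{cross} is automatic, while
$\eps_1^4/\eps_2^2\sim p\eps_1^2\cdot\log p/(q\log q)$. So in this case
Assumptions 1--4 suffice whenever $\log p=O(q\log q)$.

\section{The error in the original statement, and previous proofs}\label{errors}

\subsection{The statement of \cite[Theorem 2.1]{SK}}

The argument in \cite{SK} bounds $g-g(\Omega_0,\Gamma_0)$ from below on a set
where four Frobenius norms all take prescribed values. This set is only part of
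the boundary of a neighborhood, so a local minimizer need not exist. The same
defect in earlier papers, and the need to impose the normalization inside the
optimization, are discussed in \cite[Section 3]{SKrev}. We now show that the
statement itself fails.

Along the curve $t\mapsto(t\Omega,\Gamma/t)$, only the penalties in \eqref{g}
change. Differentiating at $t=1$ shows that every unconstrained local minimizer
satisfies
\begin{equation}\label{balance}
\lambda_1|\Omega|_\off=\lambda_2|\Gamma|_\off .
\end{equation}
Nothing in Assumptions 1--5 makes the true pair approximately satisfy this
equation.

\begin{proposition}\label{counter}
Let $p=q=\lceil\log n\rceil$, $\Omega_0=I$,
$\Gamma_0=I+\frac12(E_{12}+E_{21})$, and
$\lambda_1=\lambda_2=p^{-1}\sqrt{(\log p)/n}$. Then Assumptions 1--5 hold, and
\eqref{rates} asserts that both Frobenius errors are
$O_{P_0}(\sqrt{(\log p)/n})$. However:
\begin{enumerate}
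\item[(a)] For every data set, every unconstrained local minimizer of $g$ has
$\|\Delta_1\|_F+\|\Delta_2\|_F\ge1/p$.
\item[(b)] With probability tending to one, $g$ has no unconstrained local
minimizer of the form $(t\Omega,\Gamma/t)$ with $t>0$,
$\|\Omega-\Omega_0\|_F\le n^{-2/5}$ and $\|\Gamma-\Gamma_0\|_F\le n^{-2/5}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $s_1=0$, $s_2=2$, $p\eps_j^2\sim(\log p)/n$, $\lambda_j=\sqrt p\,\mu_j$ and
$r_n=O(1)$, and we may take $\tau=1/3$. So the assumptions hold.

(a) We have $|\Omega_0|_\off=0$ and $|\Gamma_0|_\off=1$. Hence \eqref{balance}
gives $1\le|\Delta_1|_1+|\Delta_2|_1\le p(\|\Delta_1\|_F+\|\Delta_2\|_F)$.

(b) Put $\delta=n^{-2/5}$ and $Q(V)=(nq)^{-1}\sum_iY_iVY_i^\top$. On the event
\eqref{lin}, the entries of $Q(\Gamma_0)-I$ are at most $K_1p\mu_1$ in absolute
value, so $\|Q(\Gamma_0)-I\|\le\delta$ for large $n$.

Suppose that such a local minimizer exists. By \eqref{balance},
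$t^2|\Omega|_\off=|\Gamma|_\off\ge1-p\delta\ge\frac12$, while
$|\Omega|_\off\le p\delta$. Hence $t\ge(2p\delta)^{-1/2}$, and $\Omega_{ab}\ne0$
for some $a\ne b$. The derivative of $g$ in its first argument along
$E_{ab}+E_{ba}$ then exists and vanishes, which gives
\[
\big|(Q(\Gamma)-\Omega^{-1})_{ab}\big|=tp\lambda_1\ge(2p)^{-1/2}n^{-3/10}.
\]
On the other hand, $\pm\Delta_2\preceq2\delta\Gamma_0$ implies
$\|Q(\Delta_2)\|\le2\delta\|Q(\Gamma_0)\|\le4\delta$. Also
$\|\Omega^{-1}-I\|\le2\delta$. So the left side is at most
$7\delta=7n^{-2/5}$, a contradiction for large $n$.
\end{proof}

\subsection{The proof of \cite[Theorem 1]{SKrev}}

Both \cite{SK} and \cite{SKrev} localize in Frobenius norm alone. This leaves the
$\ell_1$ norms in the interaction too large to neglect. The objective difference
is therefore split into seven terms, and the random part of the interaction is
split again into diagonal, supported and unsupported pieces. Each piece is then
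charged to a fraction of the curvature or of the penalty.

Including the off-support penalty in the definition of $\cK$ removes this
accounting. The comparison of one factor at a time in Step~4 then separates the
two rates. The gain is substantial when the dimensions differ: under
\eqref{sparse} with $p\ge q$, the joint rate exceeds $\eps_2^2$ by a factor of
order $p\log p/(q\log q)$.

The theorem of \cite{SKrev} allows smaller penalties and denser graphs, so it is
not a special case of Theorem~\ref{thm}. It does follow from the same proof. The
condition $p,q\to\infty$ below is implicit in \cite{SKrev}, where \eqref{lin} is
required to hold with fixed constants and probability tending to one.

\begin{theorem}[{\cite[Theorem 1]{SKrev}}]
Let $\eps^2=\eps_1^2+\eps_2^2$ and $p,q\to\infty$. Suppose that Assumptions 2 and
3 hold, and that Assumptions 1 and 5 hold with $\eps$ in place of both $\eps_1$
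and $\eps_2$. Suppose also that $\lambda_j\ge2K_j\mu_j$, where $K_1,K_2$ are
constants for which \eqref{lin} has probability tending to one. Then, with
probability tending to one, $g$ has a local minimizer on $\cM$ with
$\|\hat\Omega-\Omega_0\|_F^2/p+\|\hat\Gamma-\Gamma_0\|_F^2/q\le2M\eps^2$.
\end{theorem}

\begin{proof}
Define $\cK$ using $h_1,h_2\le M\eps^2$. Steps 1 and 2 are unchanged, and Step 4
applies once $\sup_\cK|R|=o(\eps^2)$. The first term of $R$ is $O(\eps^3)$. By
\eqref{bil}, the second is $O(a_1a_2\sqrt{\log(pq)/n})$, where
$a_1=|\Delta_1|_1/p$ and $a_2=|\Delta_2|_1/q$.

Put $\xi_1=s_1/p+\eps^2/(p\lambda_1)^2$ and $\xi_2=s_2/q+\eps^2/(q\lambda_2)^2$.
By \eqref{l1} and its analogue, $a_j^2=O(\eps^2)(1+\xi_j)$. Also
$a_2^2\le\|\Delta_2\|_F^2=O(q\eps^2)$. Hence
\[
a_1^2a_2^2=O(\eps^4)(1+\xi_2+q\xi_1)=O(\eps^4r_n),
\]
and symmetrically $a_1^2a_2^2=O(\eps^4r_n')$, where $r_n$ and $r_n'$ are now
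formed with $\eps$. Either alternative in Assumption 5 finishes the proof.
\end{proof}

\section{High-dimensional convergence rates for the unconstrained estimator}
\label{free}

Equation \eqref{balance} suggests what the unconstrained problem needs. Let
$\pi_1=\lambda_1|\Omega_0|_\off$ and $\pi_2=\lambda_2|\Gamma_0|_\off$ be the two
penalties at the true pair.

\head{Assumption U.} $\pi_j/\eps_j^2\to\infty$ for $j=1,2$, and $\pi_1/\pi_2$ is
bounded away from $0$ and $\infty$.

\smallskip\noindent
This says that a bounded rescaling balances the two penalties, and that neither
is swamped by estimation error. It holds, for example, if $\Omega_0$ in
Proposition~\ref{counter} is replaced by $I+\frac14(E_{12}+E_{21})$.

\begin{theorem}[Rates after rescaling]\label{thmfree}
Under Assumptions 1--5 and U, with probability tending to one, $g$ has an
unconstrained local minimizer $(\hat t\hat\Omega,\hat\Gamma/\hat t)$ such that
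$(\hat\Omega,\hat\Gamma)\in\cM$ satisfies the two bounds of Theorem~\ref{thm},
with a possibly larger constant $M$. Moreover
$\hat t=(1+o(1))\sqrt{\pi_2/\pi_1}$.
\end{theorem}

The Appendix derives this from the proof of Theorem~\ref{thm}.

\section*{Appendix: Proof of Theorem \ref{thmfree}}

The map $(\Omega,\Gamma,t)\mapsto(t\Omega,\Gamma/t)$ is a homeomorphism from
$\cM\times(0,\infty)$ onto the set of all positive definite pairs. The function
$g_t(\Omega,\Gamma)=g(t\Omega,\Gamma/t)$ is the criterion \eqref{g} with tuning
parameters $t\lambda_1$ and $\lambda_2/t$.

Fix $T$ with $2/T\le\sqrt{\pi_2/\pi_1}\le T/2$ for large $n$. By Assumption 4,
eventually $K\mu_j\le\lambda_j/(2T)$. For every $t\in[1/T,T]$, Step 2 applied to
$g_t$, with the same $h_j$ as before, then gives
\[
F_j\ge\frac{\tau^2}4x_j^2-(K+TB)\eps_jx_j+\frac{\lambda_j}{2T}|\Delta_j|_{S_j^c}
\ge\frac{\tau^2}{8T}(h_j-C_T\eps_j^2),\qquad C_T=\frac{16T(K+TB)^2}{\tau^4}.
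\]
Define $\cK$ with $M=C_T+1$. The interaction $R$ does not depend on $t$, so
\eqref{R} still holds. Let $(\hat\Omega,\hat\Gamma,\hat t)$ minimize
$g_t(\Omega,\Gamma)$ over $\cK\times[1/T,T]$. Step 4, applied to $g_{\hat t}$,
gives $h_j<M\eps_j^2$ for $j=1,2$.

It remains to show that $\hat t$ is not an endpoint. By \eqref{B},
$\lambda_j|\Delta_j|_\off\le B\eps_jx_j+h_j=O(\eps_j^2)=o(\pi_j)$ on $\cK$. So
$\hat\pi_1=\lambda_1|\hat\Omega|_\off$ and $\hat\pi_2=\lambda_2|\hat\Gamma|_\off$
satisfy $\hat\pi_j=(1+o(1))\pi_j$. Now $\hat t$ minimizes
$t\hat\pi_1+\hat\pi_2/t$ over $[1/T,T]$, and for large $n$ this interval contains
$\sqrt{\hat\pi_2/\hat\pi_1}$ in its interior. Hence
$\hat t=\sqrt{\hat\pi_2/\hat\pi_1}$. The minimizer is therefore an interior point
of $\cK\times[1/T,T]$ relative to $\cM\times(0,\infty)$, and
$(\hat t\hat\Omega,\hat\Gamma/\hat t)$ is an unconstrained local minimizer of
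$g$. \qed

\end{document}
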